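\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\SM}{\hat\theta_{\mathrm{SM}}}
\newcommand{\SMoM}{\hat\theta_{\mathrm{SMoM}}}
\newcommand{\op}{o_{\mathrm{p}}(n^{-1/2})}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Stein's method of moments by subtraction:\\
Short proofs of the canonical decomposition and the efficiency criterion}
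\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the canonical decomposition of Nagai and Yano, which expresses an estimator from Stein's method of moments as the score matching estimator plus an orthogonal correction.
We rescale the test functions so that the two estimating equations have the same expected Jacobian, and subtract.
No projection of test functions is needed, and only some of the original assumptions are used.
We also give a short proof that score matching is efficient exactly when the Fisher and Wasserstein score functions have the same span.
This proof rests on a single regression residual and does not use the decomposition.
Both arguments apply to weighted score matching on Riemannian manifolds.
\end{abstract}

\section{Introduction}

Many statistical models specify a density on $\R^p$ only up to a factor:
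\[
q_\theta(x)=\tilde q_\theta(x)/Z(\theta),\qquad \theta\in\Theta\subset\R^d.
\]
When $Z(\theta)$ cannot be computed, one looks for estimating equations in which it does not occur.
Score matching \citep{Hyv} obtains such equations by fitting $\nabla\log q_\theta$, where $\nabla$ is the gradient in $x$.
Stein's method of moments (SMoM; \citealp{Ebner}) obtains them by applying a Stein operator, here
\[
\A_\theta f\coloneqq\frac{\dv(q_\theta f)}{q_\theta}=\dv f+\ang{f,\nabla\log q_\theta},
\]
to vector fields $f$ chosen by the user.

The main theorem of \citet[Theorem 1]{NYa} relates the two methods.
To first order, every SMoM estimator is the score matching estimator plus a correction, and the vector fields that generate the correction are orthogonal to those of score matching.
From this decomposition they deduce that score matching is asymptotically efficient exactly when the Fisher and Wasserstein score functions have the same span (their Theorem 3).

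In this paper, we prove both results more directly (Theorems~\ref{thm:decomp} and~\ref{thm:eff}).
The first follows by subtracting one estimating function from another.
The second follows by regressing the estimating function of score matching on the Fisher score.

\subsection{Literature review and contributions}

That score matching is an instance of SMoM is known; see \citet[Lemma 3.2]{KW} and the further sources listed by \citet{NYa}.
\citet{Koehler} and \citet{Qin} bounded its asymptotic variance through functional inequalities for diffusions.
\citet{Ebner} obtained efficient SMoM estimators by solving the Stein equation with the Fisher score on the right-hand side.
The Wasserstein score functions are due to \citet{LZ}.

The closest work is \citet{NYa}.
Their proof of the decomposition represents two Jacobians as matrices of inner products, projects the test functions onto those of score matching, factors one Jacobian through the other, and cancels the coefficient matrix of the projection.
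That proof is already short.
Ours replaces these steps by one subtraction and one use of the product rule, and never needs to know that the Jacobian of score matching is a Gram matrix.

The saving is larger for the efficiency criterion.
\citet{NYa} treat the maximum likelihood estimator (MLE) as an SMoM estimator and apply the decomposition to it.
They identify a matrix with the Fisher information through second derivatives of the log-likelihood, evaluate the cross terms in the variance, and then prove four implications.
The extension to other scoring rules in \citet{NYb} follows the same strategy, and we know of no other proof.
We need neither the decomposition, nor an expansion of the MLE, nor the second Bartlett identity.
The cross terms vanish by construction, and three short implications remain.

The ingredients are not new.
Standardizing an estimating function by its expected derivative goes back to \citet{God}.
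Regression on the score is the usual route to the equality case of the Cram\'er--Rao bound \citep[see][]{BKRW}.
The two product rules below and, in an equivalent form, Lemma~\ref{lem:dual} also appear in \citet{NYa}; we derive them here.
Our contribution is the shorter route through these facts.
We do not revisit the variance reduction in their Theorem 2, which is an application of the decomposition.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} proves the decomposition, Section~\ref{sec:W} proves the efficiency criterion, and Section~\ref{sec:concl} concludes.
Appendix~\ref{app:reg} lists the assumptions.
Appendix~\ref{app:proof} proves a complement to Section~\ref{sec:W}, and Appendix~\ref{app:M} treats weights and manifolds.

\section{Preliminaries}\label{sec:prelim}

Let $\Theta$ be open, let $q_\theta>0$ almost everywhere, and let $X_1,\dots,X_n$ be independent draws from $q_{\theta^\star}$.
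Write $\Pn a=n^{-1}\sum_i a(X_i)$ and $\partial_k=\partial/\partial\theta_k$.
A \emph{test function} is a vector field on $\R^p$ that may depend on $\theta$.
The Fisher score functions and their gradients are
\[
s_{\theta,j}\coloneqq\partial_j\log q_\theta,\qquad g_{\theta,j}\coloneqq\nabla s_{\theta,j},\qquad j=1,\dots,d.
\]
Densities, score functions and test functions are taken to be smooth in $(\theta,x)$.

An omitted subscript $\theta$ means evaluation at $\theta^\star$, as in $\E$, $\A$, $s_j$ and $g_j$.
We collect $d$ functions or $d$ test functions into a column, such as $g=(g_1,\dots,g_d)^\top$.
Matrices act on the index of the column, while $\A$ and $\nabla$ act on each entry.
The Fisher information is $I\coloneqq\E[ss^\top]$, and $\AVar[\hat\theta]$ is the covariance of the normal limit of $\sqrt n(\hat\theta-\theta^\star)$.

Wherever $q_\theta>0$, the formula $\A_\theta f=\dv f+\ang{f,\nabla\log q_\theta}$ gives two product rules.
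For a test function $v_\theta$ and a scalar function $a$,
\begin{align}
\partial_k(\A_\theta v_\theta)&=\A_\theta(\partial_kv_\theta)+\ang{v_\theta,g_{\theta,k}},\label{eq:theta}\\
\A(av)&=a\,\A v+\ang{v,\nabla a}.\label{eq:x}
\end{align}

Given a column $f_\theta$ of $d$ test functions, the estimator $\SMoM$ solves $\Pn\A_\theta f_\theta=0$.
The score matching estimator $\SM$ is a stationary point of $\Pn H_\theta$, where $H_\theta=\norm{\nabla\log q_\theta}^2/2+\Delta\log q_\theta$.
It is the SMoM estimator with $f_\theta=g_\theta$, because
\[
\partial_jH_\theta=\ang{g_{\theta,j},\nabla\log q_\theta}+\dv g_{\theta,j}=\A_\theta g_{\theta,j}.
\]

\section{Main results}\label{sec:main}

We work under the regularity conditions of \citet{NYa}, restated with their labels in Appendix~\ref{app:reg}.
Define the expected Jacobians
\[
J(f)_{jk}\coloneqq\E\Big[\partial_k(\A_\theta f_{\theta,j})\big|_{\theta=\theta^\star}\Big],\qquad G\coloneqq J(g).
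\]
The map $J$ is additive, and $J(Mf)=MJ(f)$ for a constant matrix $M$.
Conditions A10 and A11 say that $J(f)$ and $G$ are invertible and that
\begin{equation}\label{eq:lin}
\begin{aligned}
\SMoM-\theta^\star&=-J(f)^{-1}\,\Pn\A f+\op,\\
\SM-\theta^\star&=-G^{-1}\,\Pn\A g+\op.
\end{aligned}
\end{equation}

\subsection{The canonical decomposition by subtraction}

\begin{dfn}[\citealp{NYa}]
Test functions $v$ and $v'$ are \emph{$W$-orthogonal} if $\E[\ang{v,v'}]=0$, and \emph{$\A$-orthogonal} if $\E[(\A v)(\A v')]=0$.
\end{dfn}

\begin{thm}[Canonical decomposition; Theorem 1 of \citealp{NYa}]\label{thm:decomp}
Suppose that $f_\theta$ and $g_\theta$ satisfy A2, A10 and A11.
Then there is a column $u=(u_1,\dots,u_d)^\top$ of smooth vector fields, each $W$-orthogonal to all of $g_1,\dots,g_d$, such that
\begin{equation}\label{eq:decomp}
\SMoM-\theta^\star=\big(\SM-\theta^\star\big)-G^{-1}\,\Pn\A u+\op.
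\end{equation}
\end{thm}

Multiplying $f_\theta$ by an invertible matrix does not change the estimator.
The proof uses this freedom to make the two Jacobians agree.

\begin{proof}
Put
\begin{equation}\label{eq:u}
u_\theta\coloneqq GJ(f)^{-1}f_\theta-g_\theta,\qquad\text{so that}\qquad J(u)=G-G=0.
\end{equation}
Subtracting the two lines of \eqref{eq:lin} gives \eqref{eq:decomp}.
By \eqref{eq:theta} and A2,
\[
\E[\ang{u_j,g_k}]=J(u)_{jk}-\E[\A(\partial_ku_j)]=0.\qedhere
\]
\end{proof}

\subsection{Uniqueness and an exact version}

\begin{remark}[Uniqueness]
Under A1, the function $\A u$ is centered and square integrable.
Suppose that $\tilde u$ also satisfies \eqref{eq:decomp}, with $\A\tilde u$ centered and square integrable.
Then $\sqrt n\,\Pn\A(u-\tilde u)\to0$ in probability, and the central limit theorem forces $\A u=\A\tilde u$ almost surely.
So \eqref{eq:u} is the only such choice, up to fields annihilated by $\A$.
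\end{remark}

\begin{exm}[Exponential families]
Let $q_\theta\propto\exp(\theta^\top t+b)$, so that $g_j=\nabla t_j$, and let $f$ be free of $\theta$.
Put $J_n(f)_{jk}\coloneqq\Pn\ang{f_j,g_k}$ and $G_n\coloneqq J_n(g)$.
The estimating equation is affine:
\[
\Pn\A_\theta f=\Pn\A f+J_n(f)(\theta-\theta^\star).
\]
Whenever $J_n(f)$ and $G_n$ are invertible, the same subtraction with $u_n\coloneqq G_nJ_n(f)^{-1}f-g$ gives
\[
\SMoM=\SM-G_n^{-1}\,\Pn\A u_n,\qquad \Pn\ang{u_{n,j},g_k}=0.
\]
For the empirical inner product, the decomposition therefore holds with no remainder.
\end{exm}

\section{Efficiency and the Wasserstein geometry}\label{sec:W}

We now turn to the efficiency criterion.
Score matching is called \emph{asymptotically efficient} if $\AVar[\SM]=I^{-1}$, the asymptotic variance of the MLE in a regular model.
A test function is called \emph{regular} if it satisfies A1--A4.

\begin{dfn}[\citealp{LZ}]
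The \emph{Wasserstein score functions} $\Phi_\theta=(\Phi_{\theta,1},\dots,\Phi_{\theta,d})^\top$ are defined by
$\A_\theta\nabla\Phi_\theta=-s_\theta$ and $\E_\theta[\Phi_\theta]=0$.
\end{dfn}

\begin{thm}[Theorem 3 of \citealp{NYa}]\label{thm:eff}
Suppose that each $g_{\theta,j}$ and each $\nabla\Phi_{\theta,j}$ is regular, that A5--A8 hold, and that $g_\theta$ satisfies A10 and A11.
Then each of these statements implies the other two:
\begin{enumerate}
\item[(1)] $\SM$ is asymptotically efficient;
\item[(2)] every regular test function that is $W$-orthogonal to all of $g_1,\dots,g_d$ is $\A$-orthogonal to all of them;
\item[(3)] $s=\Lambda\Phi$ for some $\Lambda\in\R^{d\times d}$.
\end{enumerate}
\end{thm}

The only preparation is an integration by parts.
It shows that $v$ is $W$-orthogonal to all the $g_k$ exactly when $\A v$ is uncorrelated with the Fisher score.

\begin{lem}\label{lem:dual}
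Every regular test function $v_\theta$ satisfies
\[
\E[\ang{v,g_k}]=\E\Big[\partial_k(\A_\theta v_\theta)\big|_{\theta=\theta^\star}\Big]=-\E[(\A v)s_k],\qquad k=1,\dots,d.
\]
\end{lem}
\begin{proof}
The first equality follows from \eqref{eq:theta}, A2 and A3.
For the second, A1 gives $\int q_\theta\,\A_\theta v_\theta\,\mathrm{d}x=0$ for all $\theta$.
Differentiate under the integral sign, as A4 permits, and use $\partial_kq_\theta=s_{\theta,k}\,q_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By A1, both $\A g$ and $s=-\A\nabla\Phi$ are centered and square integrable.
By Lemma~\ref{lem:dual}, $G$ is symmetric and equals $-\E[(\A g)s^\top]$.
Since $G$ is invertible, the $s_k$ are linearly independent in $L^2$, so $I$ is invertible.
The residual from regressing $\A g$ on $s$ is
\begin{equation}\label{eq:r}
r\coloneqq\A g+GI^{-1}s,\qquad\text{and it satisfies}\qquad \E[rs^\top]=-G+G=0.
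\end{equation}
Thus $-G^{-1}\A g=I^{-1}s-G^{-1}r$ is a sum of two uncorrelated terms, and \eqref{eq:lin} gives
\begin{equation}\label{eq:gap}
\AVar[\SM]=I^{-1}+G^{-1}\E[rr^\top]G^{-1}.
\end{equation}
Hence (1) means that $r=0$ almost surely.
Moreover,
\[
r=\A\nabla h,\qquad\text{where}\quad h\coloneqq s-GI^{-1}\Phi.
\]

$(1)\Rightarrow(3)$:
If $r=0$, then \eqref{eq:x} gives $\norm{\nabla h_j}^2=\A(h_j\nabla h_j)$, which has mean zero by A5--A8.
So $h_j$ is constant.
It is also centered, so $h=0$.

$(3)\Rightarrow(2)$:
Applying $\A\nabla$ to $s=\Lambda\Phi$ gives $\A g=-\Lambda s$.
If $v$ is regular and $W$-orthogonal to all the $g_k$, then $\E[(\A v)s]=0$ by Lemma~\ref{lem:dual}.
Hence $\E[(\A v)\A g]=0$.

$(2)\Rightarrow(1)$:
The field $\nabla h_j$ is a linear combination of regular test functions.
By \eqref{eq:r} and Lemma~\ref{lem:dual}, it is $W$-orthogonal to all the $g_k$.
So (2) gives $\E[r(\A g)^\top]=0$.
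Together with \eqref{eq:r}, this yields $\E[rr^\top]=0$.
\end{proof}

\begin{remark}[The variance gap]
Lemma 4 of \citet{NYa} expresses $\AVar[\SM]-I^{-1}$ as $G^{-1}\E[(\A u)(\A u)^\top]G^{-1}$, where $u=GF^{-1}\nabla\Phi-g$ and $F_{jk}=\E[\ang{\nabla\Phi_j,g_k}]$.
This is \eqref{eq:gap}: Lemma~\ref{lem:dual} gives $F=I$, so $u=-\nabla h$ and $\A u=-r$.
\end{remark}

The definition of $r$ does not involve $\Phi$.
This leads to a criterion in which the existence of Wasserstein score functions is a conclusion.
Appendix~\ref{app:proof} contains the proof.

\begin{prp}\label{prp:free}
Suppose that $q_\theta>0$ everywhere, that $s$ is centered and square integrable, and that $g_\theta$ satisfies A1--A4, A10 and A11.
Then statements (1) and (2) of Theorem~\ref{thm:eff} are each equivalent to
\begin{enumerate}
\item[(4)] the Langevin generator $\A\nabla$ maps the span of $s_1,\dots,s_d$ into itself.
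\end{enumerate}
In that case, $IG^{-1}s$ is a column of Wasserstein score functions at $\theta^\star$.
\end{prp}

\begin{exm}[Normal and generalized normal distributions]
For $N(\mu,\Sigma)$ with both parameters unknown, the Fisher scores span the centered polynomials of degree at most two.
The operator $\A\nabla=\Delta-\ang{\Sigma^{-1}(x-\mu),\nabla}$ does not raise the degree of a polynomial, and its output is centered.
So (4) holds and score matching is efficient.

For $q_\theta\propto\exp(-\theta x^{2\beta})$ on $\R$, with $\theta>0$ and $\beta$ a positive integer,
\[
s_\theta=\frac1{2\beta\theta}-x^{2\beta},\qquad
\A_\theta\nabla s_\theta=4\beta^2\theta x^{4\beta-2}-2\beta(2\beta-1)x^{2\beta-2}.
\]
These are proportional exactly when $\beta=1$, which is therefore the only efficient case.
Both conclusions agree with \citet{NYa}, and neither requires computing $\Phi$.
\end{exm}

\section{Conclusion}\label{sec:concl}

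Once two Stein estimating functions have the same expected Jacobian, their difference has expected Jacobian zero.
By the product rule, this is $W$-orthogonality to the test functions of score matching, and the canonical decomposition follows (Theorem~\ref{thm:decomp}).
The efficiency criterion (Theorem~\ref{thm:eff}) can be proved without that decomposition.
Each of its three conditions says that the estimating function of score matching leaves no residual when regressed on the Fisher score.

\appendix

\section{Regularity conditions}\label{app:reg}

The conditions and their labels are taken from Appendix A of \citet{NYa}.
The first group concerns a test function $v_\theta$, for all $\theta$ and $k=1,\dots,d$:
\begin{enumerate}
\item[A1.] $\A_\theta v_\theta$ is centered and square integrable under $q_\theta$.
\item[A2.] $\E_\theta[\A_\theta(\partial_kv_\theta)]=0$.
\item[A3.] $\ang{v_\theta,g_{\theta,k}}$ is integrable under $q_\theta$.
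\item[A4.] $\partial_k\int q_\theta\,\A_\theta v_\theta\,\mathrm{d}x=\int\partial_k(q_\theta\,\A_\theta v_\theta)\,\mathrm{d}x$.
\end{enumerate}
A column satisfies one of these conditions when all its entries do.
Each condition is preserved by linear combinations with constant coefficients.

The second group consists of four boundary conditions, which we state together and need only at $\theta^\star$:
\begin{enumerate}
\item[A5--A8.] $\E[\A(a\nabla b)]=0$ for all $a,b\in\{s_1,\dots,s_d,\Phi_1,\dots,\Phi_d\}$.
\end{enumerate}
By bilinearity, the identity extends to all $a$ and $b$ in the span of these functions.

The last group concerns the estimator built from a column $f_\theta$:
\begin{enumerate}
\item[A10.] $J(f)$ exists and is invertible.
\item[A11.] The estimator is consistent and equals $\theta^\star-J(f)^{-1}\Pn\A f+\op$.
\end{enumerate}
We do not use their linear independence condition A9, nor A10 and A11 for the MLE.

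\section{Proof of Proposition~\ref{prp:free}}\label{app:proof}

\begin{proof}
The derivation of \eqref{eq:r} and \eqref{eq:gap} used $\Phi$ only to show that $s$ is centered and square integrable, which is now assumed.
So (1) again means that $r=0$.
Statement (4) means that $\A g=-\Lambda s$ for some matrix $\Lambda$.

$(1)\Leftrightarrow(4)$:
If $r=0$, take $\Lambda=GI^{-1}$.
Conversely, $\A g=-\Lambda s$ gives $G=-\E[(\A g)s^\top]=\Lambda I$, and hence $r=0$.
When $r=0$, we also have $\A\nabla(IG^{-1}s)=-s$, which is the last assertion of the proposition.

$(4)\Rightarrow(2)$:
If $v$ is regular and $W$-orthogonal to all the $g_k$, Lemma~\ref{lem:dual} gives $\E[(\A v)\A g]=-\Lambda\E[(\A v)s]=0$.

$(2)\Rightarrow(4)$:
Let $v$ range over the smooth, compactly supported vector fields that do not depend on $\theta$.
These are regular, by the positivity of $q_\theta$ and the divergence theorem.
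The field $(\A g_j)v$ is also smooth and compactly supported, so \eqref{eq:x} gives
\[
\E[(\A v)(\A g_j)]=-\E[\ang{v,\nabla\A g_j}].
\]
By (2), this linear functional of $v$ vanishes on the common kernel of the $d$ functionals $v\mapsto\E[\ang{v,\nabla s_k}]$.
It is therefore a linear combination of them, say with coefficients $\Lambda_{jk}$.
Since $v$ is arbitrary, the function $\A g_j+\sum_k\Lambda_{jk}s_k$ has zero gradient.
It is also centered, so it vanishes.
\end{proof}

\section{Results on more general domains}\label{app:M}

Let $\M$ be a connected, oriented Riemannian manifold with corners, and let $w$ be a smooth weight that is positive almost everywhere.
Densities are taken with respect to the Riemannian volume, and $\nabla$, $\dv$ and $\ang{\cdot,\cdot}$ now refer to $\M$.
Put
\[
\A^w_\theta v\coloneqq\frac{\dv(q_\theta wv)}{q_\theta}=\dv(wv)+w\ang{v,\nabla\log q_\theta}.
\]
The weighted score matching estimator $\hat\theta_{\mathrm{wSM}}$ is a stationary point of $\Pn H^w_\theta$, where
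\[
H^w_\theta\coloneqq w\norm{\nabla\log q_\theta}^2/2+\dv(w\nabla\log q_\theta).
\]

\begin{thm}\label{thm:M}
Theorems~\ref{thm:decomp} and~\ref{thm:eff} hold on $\M$ when $\A_\theta$, $\ang{\cdot,\cdot}$ and $\SM$ are replaced by $\A^w_\theta$, $w\ang{\cdot,\cdot}$ and $\hat\theta_{\mathrm{wSM}}$ in the statements, definitions and regularity conditions.
\end{thm}

The weighted form of Theorem~\ref{thm:decomp} is Theorem 4 of \citet{NYa}.
Their conditions C2, C5 and C6 are the weighted forms of A2, A10 and A11.

\begin{proof}
The formulas for $H^w_\theta$ and $\A^w_\theta$ give $\partial_jH^w_\theta=\A^w_\theta g_{\theta,j}$ and
\[
\partial_k(\A^w_\theta v_\theta)=\A^w_\theta(\partial_kv_\theta)+w\ang{v_\theta,g_{\theta,k}},\qquad
\A^w(av)=a\,\A^wv+w\ang{v,\nabla a}.
\]
Moreover, a smooth function $a$ with $\E[w\norm{\nabla a}^2]=0$ is constant, because $wq_{\theta^\star}>0$ almost everywhere and $\M$ is connected.
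Apart from linearity and the regularity conditions, these are the only properties of the operator and the domain used in the proofs of Theorem~\ref{thm:decomp}, Lemma~\ref{lem:dual} and Theorem~\ref{thm:eff}.
Those proofs therefore apply line by line.
\end{proof}

\end{document}
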